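\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{cite,booktabs,pifont}
\usepackage{algorithm,algpseudocode}

\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eop}{\hfill$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\begin{document}

\title{Quantized Distributed Gradient Tracking in Corrupted Directed Networks: The Exact Threshold for Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed optimization over a directed network can converge linearly with finitely many quantization levels, provided that every symbol arrives intact. This paper determines exactly how far that proviso can be relaxed. Each node broadcasts one of $Q\geq2$ symbols per step. On each link $e$, an adversary alters a long-run fraction $p_e$ of the symbols and erases a fraction $q_e$. We prove that smooth strongly convex problems are solvable if and only if the links with $2p_e+q_e<1$ form a strongly connected network. In that case, linear convergence is achievable if and only if $\nu<1$, where $\nu$ is the value of an explicit linear program over the directed cuts. The algorithm that achieves it is deterministic, works with one bit per step in any dimension, and needs no bound on the initial error. For $\nu>1$, the optimal error after $k$ steps is $\exp(-\Theta(\ln^2k))$.
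\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, networked nodes minimize the sum of their private costs by exchanging messages with neighbors. For smooth strongly convex costs, gradient tracking converges linearly on every strongly connected digraph \cite{PushPull,AB}, but its messages are real vectors. Digital links carry finitely many symbols, and they sometimes lose or alter them.

The first limitation is well understood. Encoders that quantize scaled innovations \cite{Li} preserve linear convergence on undirected graphs \cite{Kajiyama}. Xiong, Wu, You and Xie \cite{Xiong} proved the same on digraphs for their algorithm Q-DGT, with three levels for each coordinate of two exchanged vectors. Later work treats variable-length quantizers \cite{Michelusi}, general compressors on digraphs \cite{Song}, the Polyak--{\L}ojasiewicz condition \cite{Xu}, three-bit messages with adaptive zooming \cite{Rikos}, and momentum \cite{Wu}. These results concern links that deliver what was sent. This hypothesis matters: one wrong symbol invalidates the guarantee of \cite{Xiong} (Section III-A). The robust method of \cite{Pu} allows zero-mean noise, but converges linearly only to a neighborhood of the solution.

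The second limitation is the subject of interactive coding \cite{Schulman,RS}. Two papers are closest to ours. Braverman and Efremenko \cite{BE} developed list decoding for two-party protocols over large alphabets, with a separate error budget in each direction. Hoza and Schulman \cite{HS}, following \cite{JKL}, studied digraphs with a common per-link error rate over a fixed horizon. On a strongly connected digraph with $n$ nodes, they tolerate a rate $\Omega(1/n)$ with a slowdown independent of the protocol length. They show that this is optimal up to a constant factor among polynomial-query black-box compilers. These results give neither an exact threshold on a general network nor a lower bound for convex optimization.

\begin{table}[t]
\caption{\textsc{Guarantees for Distributed Optimization}}
\centering\setlength{\tabcolsep}{3pt}
\begin{tabular}{lcccc}
\toprule
References & digraphs & exact linear & fixed finite & adversarial\\
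 & & convergence & alphabet & links\\
\midrule
\cite{PushPull,AB} & \cmark & \cmark & \xmark & \xmark\\
\cite{Pu} (with noise) & \cmark & \xmark & \xmark & \xmark\\
\cite{Kajiyama} & \xmark & \cmark & \cmark & \xmark\\
\cite{Xiong,Rikos} & \cmark & \cmark & \cmark & \xmark\\
This paper & \cmark & \cmark & \cmark & exact threshold\\
\bottomrule
\end{tabular}
\label{tab1}
\end{table}

How much corruption, then, is compatible with linear convergence under finite-level quantization? We answer this for every digraph, every number of levels, and all link budgets. Table \ref{tab1} places the result among earlier ones. The answer depends on a number $\nu$ defined in (\ref{nu}), and it has three parts.
\begin{enumerate}
\item[1)] Suppose the links with $2p_e+q_e<1$ are strongly connected and $\nu<1$. Then a coded quantized gradient tracking algorithm (CQ-GT) converges linearly under every admissible attack (Theorem \ref{th1}). The setting of \cite{Xiong} is the case with no corruption. Two levels for the whole message suffice.
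\item[2)] If $\nu\geq1$, no algorithm converges linearly. If $\nu>1$, no algorithm beats the error $\exp(-C\ln^2k)$, even with randomization and full access to the local functions (Theorem \ref{th2}).
\item[3)] The error $\exp(-c\ln^2k)$ is attained whenever convergence is possible at all (Theorem \ref{th3}). Hence this is the optimal order for $\nu>1$.
\end{enumerate}

Several tools are borrowed. The list tree code and the use of relative pointers are adapted from \cite{BE,BR}. Resolving a list by asking for separating positions is familiar from interactive error correction \cite{GKZ}. Silencing parties in turn appears in \cite{JKL,HS}, and Lemma \ref{l8} uses round elimination \cite{MNSW,SV}. The main new steps are to keep false candidates from multiplying along directed cycles, and to build convex costs that force all nodes to interact at every scale.

Section II states the model and Section III constructs the algorithm. The three theorems are proved in Section IV. Section V evaluates the threshold on examples, and Section VI concludes. The lemmas are proved in the Appendix.

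{\bf Notation.} The Euclidean norm is $\Vert\cdot\Vert$, and $\log$ has base two. The Elias code \cite{Elias} of an integer $d\geq1$ is its binary expansion preceded by $\lfloor\log d\rfloor$ zeros. It is prefix-free and has length $2\lfloor\log d\rfloor+1$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats.

\section{Preliminaries and Problem Formulation}

We describe the network first, and then the costs and the links.

\subsection{Basics of Graph Theory}

Let $\mathcal G(\V,\mathcal E)$ be a digraph without loops on $\V=\{1,\dots,n\}$, where $n\geq2$. For $\emptyset\neq S\subsetneq\V$, the \emph{cut} $\partial S$ is the set of links from $S$ to $\V\setminus S$. A set of links is called strongly connected if it contains a path from every node to every other node. Equivalently, it meets every cut.

\begin{assumption}\label{a1}
$\mathcal E$ is strongly connected.
\end{assumption}

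\subsection{Problem Formulation}

Only node $i$ knows $f_i:\mathbb R^m\to\mathbb R$. The nodes seek the solution $x^\star$ of
\begin{equation}\label{prob}
\mathop{\text{minimize}}_{x\in\mathbb R^m}~f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}

\begin{assumption}\label{a2}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\leq L$.
\end{assumption}

Put $\kappa=\max\{2,L/\mu\}$. In the upper bounds we enlarge $L$, if necessary, so that $L=\kappa\mu$.

At each step $k=1,2,\dots$, every node broadcasts one symbol from an alphabet of size $Q\geq2$. Each of its out-links delivers that symbol, a different symbol (an \emph{error}), or the mark $\perp$ (an \emph{erasure}). Errors are not flagged and there are no acknowledgments. Node $i$ then outputs an estimate $x_i(k)$.

An \emph{algorithm} is any measurable rule by which each node computes its symbols and estimates from its own cost, private coins, and what it has received on each in-link. The rule may depend on the node's label, on $\mathcal G,m,\mu,L,Q$, and on the budgets defined next.

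Fix budgets $p_e,q_e\geq0$. An attack is \emph{admissible} if, on every link $e$, the first $k$ steps contain at most $p_ek+o(k)$ errors and at most $q_ek+o(k)$ erasures. The adversary may know the costs and all transmitted symbols, and may use arbitrarily long bursts. Budgets on cumulative duration are common in models of denial of service \cite{DT}. Theorem \ref{th3} shows that the following condition is necessary for convergence at any rate.

\begin{assumption}\label{a3}
The set $\{e:2p_e+q_e<1\}$ is strongly connected.
\end{assumption}

If the word $u$ is sent and $r$ is received, define the \emph{damage}
\[
D(u,r)=\#\{\text{erasures}\}+\tfrac{Q}{Q-1}\,\#\{\text{errors}\}.
\]
Its budget on link $e$ is $\theta_e=q_e+\frac{Q}{Q-1}p_e$. The quantity that governs the rate is
\begin{equation}\label{nu}
\nu=\min\Big\{\sum_{e\in\mathcal E}\theta_e\omega_e:\ \omega\geq0,\ \sum_{e\in\partial S}\omega_e\geq1\text{ for all cuts}\Big\}.
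\end{equation}
From now on, $\omega$ denotes a minimizer.

\section{Algorithm Development}

We begin with the effect of a single error on Q-DGT. We then give a quantization rule and a coding rule, and combine them into CQ-GT.

\subsection{Q-DGT Does Not Survive One Wrong Symbol}

In the notation of \cite{Xiong}, which is used only in this subsection, Q-DGT is
\begin{align*}
x_i(k+1)={}&x_i(k)+\alpha\textstyle\sum_ja_{ij}(\hat x_j(k)-\hat x_i(k))\\
&-\eta(y_i(k)-y_i(k-1)),\\
y_i(k+1)={}&(1-\beta)y_i(k)+\beta\textstyle\sum_jb_{ij}\hat y_j(k)+\nabla f_i(x_i(k+1)).
\end{align*}
Here $\alpha,\beta,\eta>0$ and $[b_{ij}]$ is column stochastic. The decoded values $\hat x_j,\hat y_j$ are running sums of scaled symbols. One wrong $y$-symbol on a link $(j,i)$ therefore shifts node $i$'s copy of $\hat y_j$ permanently by some $\Delta\neq0$. From then on,
\begin{align*}
\textstyle\sum_l(y_l(k+1)-y_l(k))={}&\textstyle\sum_l\nabla f_l(x_l(k+1))+\beta b_{ij}\Delta\\
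&+\beta\textstyle\sum_l(\hat y_l(k)-y_l(k)).
\end{align*}
Suppose the conclusions of \cite[Theorems 1 and 2]{Xiong} still held. Then the quantization errors would vanish and $x_l(k)\to x^\star$ for all $l$. The $x$-update would give $y_l(k)-y_l(k-1)\to0$, and the identity above would give $\beta b_{ij}\Delta=0$, a contradiction.

\subsection{The Quantization Rule}

Imagine first that all nodes write on a reliable public board. Set
\[
\xi=1-\frac1{4\sqrt\kappa},\qquad z(0)=w(0)=0,\qquad \hat g_i(-1)=0.
\]
For $s=0,1,\dots$, let
\begin{subequations}\label{rec}
\begin{align}
r_i(s)&=\operatorname{round}\big(\xi^{-s}[\nabla f_i(w(s))-\hat g_i(s-1)]\big),\\
\hat g_i(s)&=\hat g_i(s-1)+\xi^sr_i(s),\\
z(s+1)&=w(s)-\tfrac1{nL}\textstyle\sum_i\hat g_i(s),\\
w(s+1)&=z(s+1)+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(z(s+1)-z(s)),
\end{align}
\end{subequations}
where each coordinate is rounded to a nearest integer. This is Nesterov's method, with the gradient tracked through quantized innovations as in \cite{Li,Xiong}. As in \cite{Michelusi}, a variable-length code avoids saturation. Each coordinate $a$ of $r_i(s)$ is written as a sign bit and the Elias code of $|a|+1$. The nodes write in parallel, one bit at a time. A node that finishes early writes zeros until the iteration is complete.

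The possible boards $v\in(\{0,1\}^n)^*$ are the vertices of a tree whose root is the empty board. Any board, correct or not, can be parsed into complete iterations and an unfinished one. It therefore determines a latest iterate $z[v]$ and the next bit $\varphi_i(v)$ of node $i$, taken to be $0$ if that node's string is exhausted. The function $\varphi_i$ depends on the costs only through $f_i$. The \emph{true path} is
\[
v_0=\text{root},\qquad v_{l+1}=v_l\circ(\varphi_1(v_l),\dots,\varphi_n(v_l)),
\]
where $\circ$ denotes concatenation. Our task is to let every node learn $\Omega(k)$ levels of this path in $k$ steps.

\subsection{The Coding Rule}

Under Assumption \ref{a3}, fix $\gamma\in(0,1]$ such that the \emph{usable} links, those with $2p_e+q_e\leq1-\gamma$, are strongly connected. If $\nu<1$, require also that $\nu\leq1-\gamma$. Define
\begin{gather*}
\eta=\gamma/4,\quad\delta=\eta/4,\quad R=\lceil2/\gamma\rceil,\quad W=\lceil2n/\eta\rceil,\\
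A=nW\lceil2/\eta^2\rceil,\quad\Lambda=nA^{n-1},\quad K_0=\lceil8n^2\Lambda/\delta^2\rceil,\\
K=K_0^{n-1},\quad B=\lceil4nK/\delta\rceil,\quad N(\ell)=\lceil8\Lambda/\eta^4\rceil(\ell+n).
\end{gather*}
For $a\geq0$, \emph{epoch} $a$ consists of the steps in $(R^a,R^{a+1}]$. Step 1 is unused. The next lemma is a form of the Gilbert--Varshamov and Johnson bounds.

\begin{lemma}\label{l1}
If $N\geq8\ell/\eta^4$, there is a code of $2^\ell$ words of length $N$ with the following properties for every received word $r$.

(a) At most $2/\eta^2$ codewords $u$ satisfy $D(u,r)\leq(1-\eta)N$.

(b) At most one codeword $u$ satisfies $D(u,r)\leq(\frac12-\eta)N$.
\end{lemma}

\textit{Proof:} See Appendix A. \eop

\emph{List exchange.} Every node $j$ starts with a payload $P_j\in\{0,1\}^\ell$. The exchange takes at most $W$ consecutive \emph{blocks}, each of at least $N(\ell)$ steps. Node $i$ keeps sets $S_i^0,\dots,S_i^{n-1}$ of (label, payload) pairs. Initially $S_i^0=\{(i,P_i)\}$ and the other sets are empty.

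In a block of length $N$, node $i$ sends $(S_i^0,\dots,S_i^{n-2})$ with the code of Lemma \ref{l1}. On each in-link it finds all codewords within damage $(1-\eta)N$ of the received word. Whenever such a codeword describes sets $(S^0,\dots,S^{n-2})$ with $|S^h|\leq A^h$ for all $h$, it adds each $S^h$ to $S_i^{h+1}$. At the end, its \emph{list for $j$} consists of all payloads that it holds with label $j$.

Each $S_i^{h+1}$ is a union of at most $A$ sets of size at most $A^h$. Thus $|S_i^h|\leq A^h$ always holds, a message fits in $\Lambda(\ell+n)$ bits, and every list has at most $\Lambda$ members. It is essential that $\Lambda$ does not depend on $\ell$.

\emph{Bit broadcast.} The source holds a bit, and the other nodes start with $0$. In each of $n-1$ epochs, every node repeats its bit throughout the epoch, using two fixed symbols. It decodes each usable in-link to the more frequent of the two. It then replaces its bit by the OR of that bit and the decoded bits.

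\emph{Tree broadcast.} If $\nu<1$, the links with $\theta_e\leq(1-\gamma)/2$ contain a spanning tree directed away from some node (Lemma \ref{l3}). Fix such a tree and call that node the \emph{leader}. The leader passes a string down the tree in $n-1$ epochs. Each hop uses a codeword as long as the epoch, decoded by Lemma \ref{l1}(b).

\emph{Confirmation.} The aim is that all nodes learn all $n$ payloads exactly. The nodes first perform a list exchange whose blocks are $n-1$ whole epochs. A node then \emph{resolves} its lists as follows. For each $j$, it announces at most $\Lambda$ positions that distinguish all members of its list for $j$. Such positions exist: add them one at a time, each separating two members that are not yet separated. Node $j$ reports its payload at these positions by $\Lambda$ bit broadcasts, and the member that agrees is kept. There are two versions.
\begin{itemize}
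\item In \emph{slow confirmation}, every node resolves its lists and announces the positions by bit broadcasts. This takes $\mathcal O(\log(2\ell))$ epochs, with a constant depending on $n$ and $\gamma$.
\item In \emph{fast confirmation}, only the leader resolves its lists. It announces the positions by one tree broadcast of $n$ indicator vectors, and the $n$ payloads by another. This takes $U=(n-1)(n\Lambda+3)$ epochs.
\end{itemize}
All schedules are fixed in advance. If a decoding step has no valid outcome or several, the node uses a default value.

\emph{Tree code.} Let $\mathcal C$ assign a label in $\{0,1\}^{\ell_1}$ to every string of $1,\dots,F$ letters from $\{0,1\}^B$. Let $\mathcal L_1,\dots,\mathcal L_F$ be lists of labels. A string $\sigma$ of $t$ letters is \emph{plausible} for these lists if
\[
\#\{l\in(t',t]:\mathcal C(\sigma_1\cdots\sigma_l)\in\mathcal L_l\}\geq\delta(t-t')\quad\text{for all }0\leq t'<t.
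\]

\begin{lemma}[cf. \cite{BE}]\label{l2}
There is an $\ell_1\geq B$, depending only on $n$ and $\gamma$, such that for every $F$ some $\mathcal C$ has the following property. For any lists of size at most $\Lambda$, the number of plausible strings of all lengths $1,\dots,F$ is at most $2\Lambda F/\delta$.
\end{lemma}

\textit{Proof:} See Appendix B. \eop

\subsection{The CQ-GT Algorithm}

CQ-GT works in \emph{runs} of $U+1$ epochs, and each run starts from scratch. In the first epoch, the nodes explore the tree of boards without knowing which of their guesses are right. The other $U$ epochs confirm what they found.

Let the first epoch have length $T$. Put $N=N(\ell_1)$ and $F=\lfloor T/(WN)\rfloor$. Divide the epoch into $F$ \emph{frames}, each made of $W$ blocks of length $N$. The remaining steps are unused, and a run with $F=0$ is idle.

Node $i$ creates numbered \emph{records}, each stating $\varphi_i(v)$ for one vertex $v$. Suppose that $v$ receives number $a$ and its parent has number $a'$. The record consists of a bit $1$, the Elias code of $a-a'$, the last $n$ bits of $v$, and $\varphi_i(v)$. For the root we use $a'=0$ and $n$ zeros. The length of a record is $\lambda(a-a')$, where
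\begin{equation}\label{len}
\lambda(d)=n+3+2\lfloor\log d\rfloor.
\end{equation}

New records enter a first-in first-out queue of bits. At the start of each frame, the node removes $B$ bits from the queue, padding with zeros if it runs out. It appends them as one letter to its \emph{stream} $\sigma_i$. Any bit string can be read as a stream: skip zeros between records, and stop at the first record that is incomplete, has no valid parent, or repeats a vertex.

The \emph{frontier} of $n$ streams, one for each node, is defined by a walk from the root. While all $n$ streams have a record for the current vertex, move to the child named by the $n$ recorded bits. The frontier is the vertex where the walk stops. Records that are actually created always state correct values of $\varphi_i$. Hence the frontier of the true streams lies on the true path.

\begin{algorithm}[t]
\caption{One run of CQ-GT at node $i$}\label{alg}
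\begin{algorithmic}[1]
\State \textbf{Initialization:} no records, empty queue and stream, and counters $c_i(v)=0$ for all $v$.
\For{frames $t=1,\dots,F$}
\State \textbf{Encoder:} move one letter from the queue to $\sigma_i$.
\State \textbf{Communication:} perform a list exchange with payload $\mathcal C(\sigma_i)$.
\State \textbf{Decoder:} for each $j\neq i$, let $\mathcal P_j$ be the set of $t$-letter strings that are plausible for the lists for $j$ obtained so far.
\If{$|\mathcal P_j|\leq K_0$ for all $j\neq i$}
\State Let $\mathcal F$ be the set of frontiers formed from $\sigma_i$ and one member of each $\mathcal P_j$.
\For{each $v\in\mathcal F$ that has no record at node $i$}
\State Increase $c_i(v)$ by one.
\State If $c_i(v)$ is at least the length that a record for $v$ would now have, create and enqueue that record.
\EndFor
\EndIf
\EndFor
\State \textbf{Confirmation:} perform fast confirmation with payload $\sigma_i$.
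\State \textbf{Update:} set the estimate to $z[v]$, where $v$ is the frontier of the confirmed streams.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} gives one run. The estimate $x_i(k)$ starts at $0$ and changes only at the end of a run. Line 10 is well defined because node $i$ uses its own stream in line 7, so the parent of every non-root $v\in\mathcal F$ already has a record. The counters make a vertex wait for one proposal per bit of its record. This prevents false candidates with long pointers from filling the queue.

\section{Convergence Analysis}

We first show that each late run advances a distance proportional to its length. This gives linear convergence for $\nu<1$. We then prove that the threshold is exact and find the rate beyond it.

\subsection{Progress in Spite of Corruption}

\begin{lemma}\label{l3}
Let Assumption \ref{a3} hold and let the attack be admissible. In every sufficiently late epoch, with length $T$ and link damages $D_e$:

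(a) each usable link has $2\#\{\text{errors}\}+\#\{\text{erasures}\}\leq(1-2\eta)T$.

If $\nu<1$, the tree of Section III-C exists, and in every sufficiently late epoch also:

(b) $D_e\leq(\frac12-\eta)T$ on each link of the tree;

(c) $\sum_e\omega_eD_e\leq(1-2\eta)T$.
\end{lemma}

\textit{Proof:} See Appendix C. \eop

Call a link \emph{clear} in a block of length $N$ if its damage there is at most $(1-\eta)N$. Call the block \emph{connected} if its clear links are strongly connected.

\begin{lemma}\label{l4}
(a) If a list exchange has at least $n-1$ connected blocks, then for all $j$ every node's list for $j$ contains $P_j$.

(b) Suppose the epochs used have length at least $N(\ell)$. Slow confirmation is correct if they satisfy Lemma \ref{l3}(a). Fast confirmation is correct if they satisfy Lemma \ref{l3}(a) and (b).
\end{lemma}

\textit{Proof:} See Appendix D. \eop

\begin{lemma}\label{l5}
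Suppose the first epoch of a run satisfies Lemma \ref{l3}(c). After frame $F$, the frontier of the true streams is a vertex $v_H$ with
\begin{equation}\label{prog}
H+1\geq\frac{\delta F/4-2}{n(n+3+2\log(2B))}.
\end{equation}
\end{lemma}

\textit{Proof:} See Appendix E. \eop

\begin{lemma}\label{l6}
There is an absolute constant $c_0>0$ such that, under Assumption \ref{a2} and for all sufficiently large $H$,
\[
\Vert z[v_H]-x^\star\Vert\leq\exp\Big(-\frac{c_0H}{m\sqrt\kappa\ln\kappa}\Big).
\]
\end{lemma}

\textit{Proof:} See Appendix F. \eop

\subsection{Linear Convergence below the Threshold}

\begin{theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold, let $Q\geq2$, and let $\nu<1$. There is a constant $c=c(n,\gamma)>0$ such that, under every admissible attack, CQ-GT satisfies
\[
\Vert x_i(k)-x^\star\Vert\leq\exp\Big(-\frac{c\,k}{m\sqrt\kappa\ln\kappa}\Big)
\]
for all $i\in\V$ and all $k\geq k_0$. The time $k_0$ may depend on the costs and the attack.
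\end{theorem}

\textit{Proof:} Let $k$ be large. Consider the run just before the one that contains step $k$. Its first epoch has length $T\geq kR^{-2(U+1)}$, and all its epochs satisfy Lemma \ref{l3}. Each stream has $BF$ bits, and each confirmation epoch has length at least
\[
T\geq FN(\ell_1)\geq N(BF).
\]
By Lemma \ref{l4}(b), every node learns the true streams and adopts $z[v_H]$. Since $F=\lfloor T/(WN)\rfloor$, Lemma \ref{l5} gives $H\geq c_1k$ for large $k$, where $c_1>0$ depends only on $n$ and $\gamma$. If the current run ends exactly at step $k$, the same bound applies to it. Lemma \ref{l6} now gives the claim with $c=c_0c_1$. \eop

\begin{remark}
On error-free links, Q-DGT sends $2m$ ternary symbols per step. Its scale is chosen from an initial error that involves $x^\star$ \cite[Theorem 3]{Xiong}. Theorem \ref{th1} gives linear convergence with one bit per step and no such information. It also tolerates a positive density of errors on all links at once.
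\end{remark}

\begin{remark}
CQ-GT shows what is achievable and is not meant as a practical substitute for Q-DGT. It uses node labels and the link budgets. Its codes are found and decoded by finite exhaustive search. The constant $c$ deteriorates very quickly with $n$ and $1/\gamma$. We claim optimality for the threshold, but not for the exponent.
\end{remark}

\subsection{No Algorithm Converges Linearly at or above the Threshold}

The lower bound hides a path in the digits of $x^\star$. In this subsection and Appendices G and H, vertices are strings $v\in\{0,\dots,n\}^*$. Node $i$ holds a bit $b_i(v)$ for each vertex. The bits define the path
\[
v_0=\text{root},\qquad d_l=\textstyle\sum_ib_i(v_l),\qquad v_{l+1}=v_l\circ d_l.
\]

\begin{lemma}\label{l7}
Let $L>\mu$. There are an integer $\beta=\beta(n,L/\mu)\geq2$ and costs satisfying Assumption \ref{a2}, with $f_i$ determined by $b_i$, such that the following holds for every $l$. A fixed rule recovers $v_l$ from any $x$ with $\Vert x-x^\star\Vert<\beta^{-l}/4$.
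\end{lemma}

\textit{Proof:} See Appendix G. \eop

\begin{lemma}\label{l8}
Let all $b_i(v)$ be independent and uniform. Suppose the nodes write $Q$-ary symbols on a public board in a fixed order. Each symbol depends on the writer's bits, the board, and public or private coins. Suppose the order splits into $J$ consecutive segments of at most $M$ symbols, in each of which some node writes nothing. For any integer $h\geq1$, a given node can then guess $v_{(J+1)h}$ with probability at most
\[
2^{-h}+J\sqrt{2^{-h-1}M\ln Q}.
\]
\end{lemma}

\textit{Proof:} See Appendix H. \eop

\begin{theorem}\label{th2}
Let Assumption \ref{a1} hold, and let $L>\mu$, $m\geq1$ and $\nu\geq1$. Take $\epsilon=0$ if $\nu>1$, and any $\epsilon>0$ if $\nu=1$. There are a constant $C$ and a random attack, admissible almost surely, with the following property. For every algorithm there are costs satisfying Assumption \ref{a2} such that, almost surely,
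\[
\Vert x_i(k)-x^\star\Vert\geq\exp\big(-C(\ln k)^{2+\epsilon}\big)
\]
for all $i\in\V$ and all sufficiently large $k$. The attack uses no knowledge of the algorithm, the costs, or the transmitted symbols.
\end{theorem}

\textit{Proof:} \textbf{Step 1: Construct the attack.}
Take an optimal solution of the dual of (\ref{nu}) and divide it by $\nu$. This gives weights $\pi_S\geq0$ with
\[
\textstyle\sum_S\pi_S=1,\qquad\sum_{S:e\in\partial S}\pi_S\leq\theta_e/\nu\quad\text{for all }e.
\]
Let $t_0=0$. For $a\geq1$, let $t_a=\nu^a$ if $\nu>1$, and $t_a=\exp(a^{1/(1+\epsilon)})$ if $\nu=1$. In both cases $t_{a+1}/t_a\to\nu$.

Split each $(t_a,t_{a+1}]$ into intervals of lengths $\pi_S(t_{a+1}-t_a)$, called \emph{phases}. During a phase of $S$, attack every link of $\partial S$; such links have $\theta_e>0$. Independently at each step, an attacked link $e$ delivers $\perp$ with probability $q_e/\theta_e$, and otherwise a uniformly random symbol.

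For $k\in(t_a,t_{a+1}]$, the number of steps up to $k$ in which $e$ is attacked is at most
\[
\theta_et_{a+1}/\nu+2^n(a+1)\leq\theta_ek+o(k).
\]
Whatever the past and the sent symbol, an attacked step is an erasure with probability $q_e/\theta_e$ and an error with probability $p_e/\theta_e$. By the strong law of large numbers, the attack is almost surely admissible.

\textbf{Step 2: Reorder the communication.}
Regard the randomness of the attack as public coins. During a phase of $S$, what the nodes outside $S$ receive does not depend on what $S$ sends in that phase. Their symbols for the whole phase can therefore be written on a board first, in time order. The symbols of $S$ are written afterwards, also in time order. Each writer can compute its symbols from its own cost, the board and the coins.

Thus each phase becomes two segments, and each segment has a silent node. The first $k$ steps give $J_k$ segments of at most $nk$ symbols, where
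\[
J_k\leq2k,\qquad J_k=\mathcal O((\ln k)^{1+\epsilon}).
\]

\textbf{Step 3: Bound the accuracy.}
Use the costs of Lemma \ref{l7} with random bits, and put $h=\lceil7\log k\rceil$. By Lemmas \ref{l7} and \ref{l8},
\begin{align*}
&\Pr\big\{\Vert x_i(k)-x^\star\Vert<\beta^{-(J_k+1)h}/4\big\}\\
&\qquad\leq k^{-7}+2k\sqrt{nk^{-6}\ln Q}=\mathcal O(k^{-2}).
\end{align*}
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. By Fubini's theorem, the same is true for some fixed choice of the bits. Finally, $(J_k+1)h=\mathcal O((\ln k)^{2+\epsilon})$. \eop

\subsection{The Optimal Rate above the Threshold}

\begin{theorem}\label{th3}
Let Assumptions \ref{a1} and \ref{a2} hold.

(a) Under Assumption \ref{a3}, there are a deterministic algorithm and a constant $c>0$ such that, for all costs and every admissible attack,
\[
\Vert x_i(k)-x^\star\Vert\leq\exp(-c\ln^2k)
\]
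for all $i\in\V$ and all sufficiently large $k$.

(b) If Assumption \ref{a3} fails, then for every algorithm there are costs and an admissible attack under which some node converges to $x^\star$ with probability at most $1/2$.
\end{theorem}

\textit{Proof:} (a) Implicit constants in message lengths and epoch counts depend only on $n,\gamma,m,\mu,L$.

\textbf{Step 1: Design a method with few stages.}
Fix an integer $s$. Put $z_0=0$, $\rho_l=s(2\kappa\sqrt m\,2^{-s})^l$ and $\Delta_l=2^{-s}\rho_l$. In stage $l=0,\dots,s-1$, each node reports its gradient at every point of the grid
\[
z_l+\Delta_l\{-2^s,\dots,2^s\}^m.
\]
Each coordinate is clipped to $[-2^s,2^s]$ and rounded to a nearest multiple of $L\Delta_l$. Let $z_{l+1}$ be the grid point whose average report has the least norm, with ties broken by a fixed rule. A report has $2^{\mathcal O(s)}$ bits.

For fixed costs and large $s$, we claim that $\Vert z_l-x^\star\Vert\leq\rho_l$ for all $l$. This holds for $l=0$. Suppose it holds for $l$. The grid then lies within distance $(1+\sqrt m)s$ of $x^\star$, so no clipping occurs for large $s$. Each average report is within $L\sqrt m\Delta_l/2$ of $\nabla f$, and some grid point is within $\sqrt m\Delta_l/2$ of $x^\star$. Hence $\Vert\nabla f(z_{l+1})\Vert\leq\frac32L\sqrt m\Delta_l$. Strong convexity gives $\Vert z_{l+1}-x^\star\Vert\leq\rho_{l+1}$. In particular, for large $s$,
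\begin{equation}\label{grid}
\Vert z_s-x^\star\Vert\leq2^{-s^2/2}.
\end{equation}

\textbf{Step 2: Execute it in $\mathcal O(s)$ epochs.}
Before stage $l$, node $i$ has a set $\mathcal H_i(l)$ of candidate histories of all earlier reports. The set $\mathcal H_i(0)$ contains only the empty history. The node makes a table of its stage-$l$ report for each history in $\mathcal H_i(l)$. These tables are the payloads of a list exchange over $n-1$ epochs.

For each history in $\mathcal H_i(l)$, the node then tries every choice of one table from each of its $n$ lists. If each chosen table has exactly one entry for that history, the corresponding extension is put in $\mathcal H_i(l+1)$. Thus $|\mathcal H_i(l)|\leq\Lambda^{nl}$. All $s$ tables of a node therefore fit in a fixed length $\ell=2^{\mathcal O(s)}$. After the last stage, the nodes apply slow confirmation to these collections of tables. The whole procedure takes $s(n-1)+\mathcal O(\log\ell)=\mathcal O(s)$ epochs.

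Suppose these epochs have length at least $N(\ell)$ and satisfy Lemma \ref{l3}(a). Then every usable link is clear, so all lists contain the true tables by Lemma \ref{l4}(a). By induction, the true history belongs to every $\mathcal H_i(l)$. After confirmation, each node follows the true history through the true tables and obtains $z_s$.

\textbf{Step 3: Restart.}
For $E=1,2,4,\dots$, execute Step 2 afresh in epochs $E,\dots,2E-1$, with $s=\lfloor c_2E\rfloor$. Each of these epochs has at least $2^E$ steps. Choose $c_2>0$ so small that, for large $E$, the procedure takes at most $E$ epochs and $N(\ell)\leq2^E$. Executions that do not fit are skipped. At step $k$, output the result of the latest finished group of epochs. Its index satisfies $k\leq R^{4E}$, so $s=\Omega(\ln k)$. Lemma \ref{l3}(a) and (\ref{grid}) prove (a).

(b) Some cut $\partial S$ has $2p_e+q_e\geq1$ on all its links. Take two instances. In the first, all costs are $\frac\mu2\Vert x\Vert^2$. In the second, the costs in $S$ are changed to $\frac\mu2\Vert x-\bm1\Vert^2$. The minimizers differ.

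For $e\in\partial S$, put $p'_e=\min\{p_e,1/2\}$. Partition the steps into three sets of densities $p'_e$, $p'_e$ and $1-2p'_e\leq q_e$. Run one copy of $\V\setminus S$ and two copies of $S$, one for each instance. Both copies of $S$ receive the symbols of $\V\setminus S$. On the three sets of steps, link $e$ delivers the symbol of the first copy, the symbol of the second copy, and $\perp$, respectively.

This system is an execution of either instance under an admissible attack, in which the adversary simulates the other copy. The estimates of a node outside $S$ thus have the same law in both instances. They converge to one of the two minimizers with probability at most $1/2$. \eop

\section{Numerical Examples}

The values in this section follow exactly from (\ref{nu}); no simulation is involved.

On a directed ring, each link is a cut by itself, so $\nu=\sum_e\theta_e$. With one-bit messages and no erasures, linear convergence is achievable exactly when $\sum_ep_e<1/2$. Take $n=10$. Flipping $4.9\%$ of the bits on every link allows linear convergence, whereas flipping $5.1\%$ makes the optimal error $\exp(-\Theta(\ln^2k))$. Linear convergence also survives a rate of $40\%$ on one link and $1\%$ on the others. In that case, the bad link exceeds the fraction $1/4$ that binary block codes of positive rate can correct.

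Next, let all links have the same budgets, so that $\theta_e=\theta$. The $n$ cuts $\partial\{i\}$ are disjoint. The union of a spanning in-tree and a spanning out-tree with a common root meets every cut. Hence
\[
n\theta\leq\nu\leq(2n-2)\theta.
\]
The lower bound is attained if $\mathcal G$ has a Hamiltonian cycle, and the upper bound is attained on bidirected trees. In particular, a complete digraph has the same threshold as a directed ring. Table \ref{tab2} lists the critical values.

\begin{table}[t]
\caption{\textsc{Critical Uniform Budgets for Linear Convergence}}
\centering
\begin{tabular}{lcc}
\toprule
Corruption & Hamiltonian digraph & bidirected tree\\
\midrule
errors, $Q=2$ & $1/(2n)$ & $1/(4n-4)$\\
errors, $Q=3$ & $2/(3n)$ & $1/(3n-3)$\\
erasures, any $Q$ & $1/n$ & $1/(2n-2)$\\
\bottomrule
\end{tabular}
\label{tab2}
\end{table}

\section{Conclusion}

Linear convergence with finitely many quantization levels does not require reliable links. Whenever the problem is solvable under the given budgets, it is solvable at a linear rate exactly when $\nu<1$. For $\nu>1$, the optimal error is $\exp(-\Theta(\ln^2k))$. At $\nu=1$ linear convergence is impossible, and our two bounds differ by a factor $(\ln k)^\epsilon$ in the exponent. Finding the best exponent for $\nu<1$, and reaching the threshold with efficient local computation, are left for future work.

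\section*{Appendix}

\subsection{Proof of Lemma \ref{l1}}

Represent the symbols by the unit vertices of a regular simplex centered at the origin. Distinct symbols then have inner product $-1/(Q-1)$. Represent $\perp$ by $0$, and words by concatenation. Then
\[
\langle u,r\rangle=N-D(u,r),\qquad\Vert u\Vert^2=N,\qquad\Vert r\Vert^2\leq N.
\]
Put $\varepsilon=\eta^2/2$. For fixed $u$ and uniformly random $u'$, Hoeffding's inequality gives
\[
\Pr\{\langle u,u'\rangle>\varepsilon N\}\leq\exp(-\varepsilon^2N/2)<2^{-\ell}.
\]
A greedy choice therefore yields $2^\ell$ words with pairwise inner products at most $\varepsilon N$.

(a) Suppose $g\geq1$ codewords satisfy $\langle u,r\rangle\geq\eta N$. The Cauchy--Schwarz inequality, applied to their sum and $r$, gives $g^2\eta^2\leq g+g^2\varepsilon$. Hence $g\leq2/\eta^2$.

(b) Since $Q/(Q-1)\leq2$, a check of each coordinate gives $D(u,u')\leq D(u,r)+D(u',r)$. Distinct codewords satisfy $D(u,u')\geq(1-\varepsilon)N>(1-2\eta)N$, which proves (b). \eop

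\subsection{Proof of Lemma \ref{l2}}

Choose $\ell_1\geq B$ so large that $M=2^{\ell_1}$ satisfies
\[
2(2^B+1)^2\Lambda^\delta M^{-\delta/2}\leq1/3.
\]
Draw all labels independently and uniformly. Enlarging a list preserves plausibility, so it suffices to consider lists of size exactly $\Lambda$. Call a string of $l$ letters \emph{matched} if its label is in $\mathcal L_l$.

Suppose the property fails for some lists. The nonempty prefixes of the plausible strings form a rooted subtree with $g>2\Lambda F/\delta$ non-root vertices. Build this subtree by adding the plausible strings one at a time. A string of length $t$ adds its prefixes with lengths in some interval $(t',t]$, possibly empty. At least a fraction $\delta$ of these are matched. The subtree therefore has at least $\delta g$ matched vertices.

A subtree of size $g$ is determined by its depth-first walk, so there are at most $(2^B+1)^{2g}$ of them. There are at most $M^{\Lambda F}\leq M^{\delta g/2}$ sequences of lists. For a fixed subtree and fixed lists, the probability of at least $\delta g$ matches is at most $2^g(\Lambda/M)^{\delta g}$. The probability of failure is thus at most $\sum_{g\geq1}3^{-g}<1$. \eop

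\subsection{Proof of Lemma \ref{l3}}

Let $\nu<1$, and consider the subgraph of links with $\theta_e\leq(1-\gamma)/2$. Suppose two of its strongly connected components have no entering link in this subgraph. The links of $\mathcal G$ that enter them form two disjoint cuts. Each cut has $\omega$-weight at least $1$, and all their links have $\theta_e>(1-\gamma)/2$. This gives $\nu>1-\gamma$, a contradiction. So there is only one such component. Any of its nodes reaches all nodes in the subgraph, and the tree exists.

Epoch $a$ ends at step $k=R^{a+1}$ and has length $T=(1-1/R)k\geq(1-2\eta)k$. Bound the counts in this epoch by the counts in all steps up to $k$. The left sides of (a) and (c), and twice the left side of (b), are then at most $(1-4\eta)k+o(k)$. For large $a$, this is below $(1-2\eta)^2k\leq(1-2\eta)T$. \eop

\subsection{Proof of Lemma \ref{l4}}

(a) Fix $j$. Let $\mathcal I_c$ be the set of nodes $i$ that, after the $c$-th connected block, hold $(j,P_j)$ in some $S_i^h$ with $h\leq c$. Put $\mathcal I_0=\{j\}$. These sets increase with $c$. Suppose $c\leq n-2$ and $\mathcal I_c\neq\V$. In the next connected block, some clear link leaves $\mathcal I_c$. Its receiver finds the true codeword and so belongs to $\mathcal I_{c+1}$. Hence $\mathcal I_{n-1}=\V$.

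(b) Damage is at most $2\#\{\text{errors}\}+\#\{\text{erasures}\}$. By Lemma \ref{l3}(a), all usable links are therefore clear, and part (a) applies to the list exchange. On a usable link, intact symbols also outnumber errors, so every bit broadcast is correct. A tree broadcast carries $n\ell\leq\Lambda(\ell+n)$ bits, and it is correct by Lemmas \ref{l1}(b) and \ref{l3}(b). Thus the positions and the answers arrive correctly. The true payload is the only member of the list that agrees with the answers. \eop

\subsection{Proof of Lemma \ref{l5}}

We find many frames in which a counter on the true path increases. We then show that these counters can be large in total only if $H$ is large.

\textbf{Step 1: Count the frames with correct lists.}
A block that is not connected has a cut with no clear link. Its $\omega$-weighted damage is therefore at least $(1-\eta)N$. By Lemma \ref{l3}(c), the number of such blocks is at most
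\[
\frac{(1-2\eta)T}{(1-\eta)N}\leq(1-\eta)W(F+1).
\]
Call a frame \emph{good} if it has at least $n-1$ connected blocks. Any other frame has at least $W-n\geq(1-\eta/2)W$ blocks that are not connected. Since $1-\eta\leq(1-\eta/2)^2$, at most $(1-\eta/2)(F+1)$ frames are not good. So at least $2\delta F-1$ frames are good.

\textbf{Step 2: Count the frames with plausible true streams.}
Let $Z(t)$ be the number of good frames up to $t$, minus $\delta t$. Call $t\geq1$ \emph{anchored} if $Z(t)\geq Z(t')$ for all $0\leq t'<t$. The running maximum of $Z$ starts at $0$. It increases only at anchored frames, and by at most $1$ each time. Hence at least $Z(F)\geq\delta F-1$ frames are anchored.

If $t$ is anchored, every interval $(t',t]$ contains at least $\delta(t-t')$ good frames. By Lemma \ref{l4}(a), every true stream is then plausible at every other node.

\textbf{Step 3: Remove the congested frames.}
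By Lemma \ref{l2}, the number of frames in which some node fails the test in line 6 is at most
\[
n^2\cdot\frac{2\Lambda F}{\delta K_0}\leq\frac{\delta F}4.
\]

Since $|\mathcal F|\leq K$, the counters of a node sum to at most $KF$. A record is no longer than the counter of its vertex. Each node therefore enqueues at most $KF$ bits. If its queue is nonempty after line 3, it has just removed $B$ enqueued bits. The number of frames in which this happens at some node is at most $nKF/B\leq\delta F/4$.

Call a frame \emph{productive} if it is anchored, all nodes pass line 6, and all queues are empty after line 3. At least $\delta F/2-1$ frames are productive.

\textbf{Step 4: Bound the counters from below.}
Consider a productive frame. The frontier of the current true streams is some $v_l$, and $l\leq H$ because streams only grow. Some stream $\sigma_i$ has no record for $v_l$. The queue of node $i$ is empty, so that node has not created such a record. The true streams are plausible and line 6 is passed, so $v_l\in\mathcal F$ at node $i$. Hence $c_i(v_l)$ increases. The final counters thus satisfy
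\begin{equation}\label{low}
\sum_{i=1}^n\sum_{l=0}^Hc_i(v_l)\geq\frac{\delta F}2-1.
\end{equation}

\textbf{Step 5: Bound the counters from above.}
The length that a record for $v$ would have never decreases with time. The counter of $v$ grows in unit steps and stops when it reaches that length. So a final counter is at most the length of the record that the vertex has, or would receive next.

Fix $i$. The vertices $v_0,\dots,v_{H-1}$ have records at node $i$, with numbers $a_0<\dots<a_{H-1}$. Let $a_H$ be the number of the record for $v_H$ if there is one, and the next unused number otherwise. Put $a_{-1}=0$. Then $a_{H-1}<a_H\leq KF+1$ and $c_i(v_l)\leq\lambda(a_l-a_{l-1})$.

Apply $\log y\leq y$ with $y=d/(2B)$ in (\ref{len}). This gives $\lambda(d)\leq n+3+2\log(2B)+d/B$. Summing over $l$, we obtain
\[
\sum_{l=0}^Hc_i(v_l)\leq(H+1)(n+3+2\log(2B))+\frac{KF+1}B.
\]
Now sum over $i$ and use $n(KF+1)/B\leq\delta F/4+1$. Comparison with (\ref{low}) yields (\ref{prog}). \eop

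\subsection{Proof of Lemma \ref{l6}}

We use \cite[Proposition 4]{SLB} with no nonsmooth term. Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $\alpha=\sqrt{\mu/L}$. Suppose the last two updates of (\ref{rec}) are run from $w(0)=z(0)$, with $\nabla f(w(l-1))+e_l$ as the gradient used to compute $z(l)$. The proposition states that
\begin{align*}
\sqrt{f(z(s))-f(x^\star)}\leq{}&(1-\alpha)^{s/2}\sqrt{2(f(z(0))-f(x^\star))}\\
&+\sqrt{2/\mu}\,\sum_{l=1}^s(1-\alpha)^{(s-l)/2}\Vert e_l\Vert.
\end{align*}

Rounding gives $\Vert\hat g_i(s)-\nabla f_i(w(s))\Vert\leq\sqrt m\,\xi^s/2$, so $\Vert e_l\Vert\leq\sqrt m\,\xi^{l-1}/2$. Also $\sqrt{1-\alpha}\leq\xi-\alpha/4$, and therefore
\[
\sum_{l=1}^s(1-\alpha)^{(s-l)/2}\xi^{l-1}\leq4\sqrt\kappa\,\xi^s.
\]
The initial term is $o(\xi^s)$. By strong convexity, for all large $s$,
\begin{equation}\label{zs}
\Vert z(s)-x^\star\Vert\leq5\sqrt{m\kappa}\,\xi^s/\mu.
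\end{equation}

Since $\xi\geq3/4$, for large $s$ we obtain in turn
\begin{align*}
\Vert w(s)-x^\star\Vert&\leq17\sqrt{m\kappa}\,\xi^s/\mu,\\
\Vert w(s)-w(s-1)\Vert&\leq40\sqrt{m\kappa}\,\xi^s/\mu,\\
\Vert r_i(s)\Vert&\leq\sqrt m\big(40\kappa^{3/2}+\tfrac23+\tfrac12\big)\leq42\sqrt m\,\kappa^{3/2}.
\end{align*}
By concavity of the logarithm, iteration $s$ then occupies at most $m(2+2\log(1+42\kappa^{3/2}))\leq C_0m\ln\kappa$ levels of the tree, where $C_0$ is an absolute constant. The earlier iterations occupy finitely many levels. So $v_H$ contains at least $H/(C_0m\ln\kappa)-C_1$ complete iterations, with $C_1$ independent of $H$. Together with (\ref{zs}) and $\xi\leq\exp(-1/(4\sqrt\kappa))$, this proves the lemma with $c_0=1/(5C_0)$. \eop

\subsection{Proof of Lemma \ref{l7}}

It suffices to treat $m=1$. For larger $m$, add $\frac\mu2$ times the squares of the other coordinates to every cost.

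Put $\bar L=(L+\mu)/2$. Choose an integer $\beta\geq4n+2$ with $4n\bar L/\beta\leq(L-\mu)/2$. Let $\psi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $(-\frac12,\frac12)$, and be linear in between. For a vertex $v=(a_0,\dots,a_{l-1})$, define
\[
\chi(v)=\sum_{j<l}a_j\beta^{-j-1},\qquad\psi_v(x)=\beta^{-l-1}\psi\big(\beta^l(x-\chi(v))\big).
\]

The points $\chi(v)$ of depth $l$ are distinct multiples of $\beta^{-l}$. Hence the supports of the $\psi_v$ at one depth have disjoint interiors. Since $(n+\frac12)/\beta\leq\frac14$, the support for a child lies in the flat top for its parent. Consequently, the open intervals on which different $\psi_v$ have nonzero slope are disjoint. These slopes are $\pm4/\beta$. The uniformly convergent sum $\sum_vb_i(v)\psi_v$ is therefore $(4/\beta)$-Lipschitz.

Define $f_i$ by $f_i(0)=0$ and
\[
f_i'(x)=\bar L\Big(x-n\sum_vb_i(v)\psi_v(x)\Big).
\]
All difference quotients of $f_i'$ lie in $[\mu,L]$, so Assumption \ref{a2} holds.

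Let $\bar x=\sum_{l\geq0}d_l\beta^{-l-1}$. For every $l$,
\[
|\bar x-\chi(v_l)|\leq n\beta^{-l}/(\beta-1)\leq\beta^{-l}/4.
\]
Thus $\psi_{v_l}(\bar x)=\beta^{-l-1}$, and $\psi_v(\bar x)=0$ for every other $v$ of depth $l$. It follows that
\[
\textstyle\sum_if_i'(\bar x)=n\bar L\big(\bar x-\sum_ld_l\beta^{-l-1}\big)=0,
\]
so $x^\star=\bar x$. If $|x-x^\star|<\beta^{-l}/4$, then $\chi(v_l)$ is the unique multiple of $\beta^{-l}$ nearest to $x$. Its digits in base $\beta$ give $v_l$. \eop

\subsection{Proof of Lemma \ref{l8}}

We use induction on $J$. By averaging, we may fix all coins and all bits at depth $(J+1)h$ or more. The protocol is then deterministic and its input is finite. We use the following fact twice.

$(\ast)$ Given the bits of all nodes other than $j$, any fixed vertex of depth $h$ equals $v_h$ with probability at most $2^{-h}$.

Indeed, this event, if possible at all, prescribes $h$ distinct bits of node $j$. For $J=0$, apply $(\ast)$ with $j$ different from the guessing node.

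Now let $J\geq1$. Let $Z$ be the content of the first segment, and let $j$ be silent in it. Write $X=(X_j,X_{-j})$ for the bits at depth less than $h$, split between node $j$ and the other nodes. For a vertex $u$ of depth $h$, let $Y_u$ consist of all nodes' bits in the subtree rooted at $u$. Put $Y=Y_{v_h}$. Then $Y$ is uniform and independent of $X$.

Since $j$ is silent, $X_j$ is independent of $(X_{-j},(Y_u)_u,Z)$. Hence
\begin{align*}
I(Y;X,Z)&=I(Y;Z\mid X)\\
&\leq2^{-h}\textstyle\sum_uI(Y_u;Z\mid X_{-j})\leq2^{-h}M\ln Q.
\end{align*}
For the first inequality, fix $X_{-j}$, average over $X_j$, and use $(\ast)$. The second holds because the $Y_u$ are independent given $X_{-j}$, and $Z$ takes at most $Q^M$ values. By Pinsker's inequality, the law of $((X,Z),Y)$ is within total variation distance $\zeta=\sqrt{2^{-h-1}M\ln Q}$ of the product of its two marginals.

Each value of $(X,Z)$ imposes a separate condition on each node's bits. The nodes' inputs are therefore independent given $(X,Z)$.

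We construct a protocol with $J-1$ segments for a uniform input $Y'$ of depth $Jh$. The nodes sample $(X,Z)$ with public coins, independently of $Y'$. Each node places its part of $Y'$ in the subtree at $v_h$. It samples its other bits privately, from their conditional law given $(X,Z)$ and that part. If the condition has probability zero, it chooses them arbitrarily. The nodes then execute the remaining segments and delete the first $h$ digits from the guess.

Suppose $((X,Z),Y')$ had the law of $((X,Z),Y)$. By conditional independence, the construction would then reproduce the original execution. Passing to the product law changes the success probability by at most $\zeta$. By the induction hypothesis, the original success probability is at most $2^{-h}+(J-1)\zeta+\zeta$. \eop

\end{document}
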